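# SHARP ITERATION EXPONENT OF A MEHROTRA-TYPE ALGORITHM WITH ADAPTIVE BARRIER PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahi proved an $O(n^2\log((x^0)^Ts^0/\epsilon))$ iteration bound for a feasible Mehrotra-type algorithm that updates the barrier parameter adaptively and takes maximum steps in the negative infinity norm neighborhood. We prove that the exponent $2$ is exact. For each fixed neighborhood parameter $\tau>4$ and all large even $n$, there are a problem with real data and a starting point in the neighborhood from which the algorithm needs $n^{2-o(1)}$ iterations to halve the duality gap. The same lower bound holds if the algorithm uses Mehrotra's heuristic, or any continuous rule that keeps the barrier parameter between $x^Ts/(2\tau n)$ and $x^Ts/n$. Weighting the second order term and using a smaller barrier parameter lowers the exponent to at most $3/4$.

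MSC(2010): Primary: 90C05, 90C51.

Keywords: Linear optimization, interior-point methods, Mehrotra-type algorithm, lower complexity bound.

## 1. Introduction

Mehrotra's predictor-corrector algorithm [8] underlies most interior-point codes for linear optimization. Salahi, Peng and Terlaky [11] exhibited small steps in a feasible version of it, and obtained an $O(n^2L)$ iteration bound by adding safeguards. Here $L=\log((x^0)^Ts^0/\epsilon)$. Salahi [10, Theorem 2.8] obtained the same bound without safeguards, through a new choice of the barrier parameter.

Better bounds are known for other directions. Damping the second order term gives $O(nL)$ [10, 11, 13], and the Ai–Zhang direction [1] with a second order corrector gives $O(\sqrt nL)$ [7]. Cartis [3] showed that an undamped corrector can prevent convergence of a related method. These results do not decide whether the factor $n^2$ belongs to the algorithm or only to its analysis.

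We show that it belongs to the algorithm, up to a factor $n^{o(1)}$, and that no continuous barrier parameter rule in the range specified below removes it (Theorem 3.3). The closest lower bounds we know for a constant reduction of the gap concern other methods. They are $\Omega(n^{1/3})$ for long-step methods [12] and $n^{1/2-o(1)}$ for a variant of the Mizuno–Todd–Ye method [9]. The exponential bound of [2] needs an enormous range of the gap, so it does not determine the coefficient of $L$.

We first fix the notation. For $A\in R^{m\times n}$ of rank $m$, consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Products of vectors are componentwise, and $e$ is the vector of ones. Let $\mu_g$ and $\mu_h$ be the arithmetic and geometric means of $xs$. Fix $\tau>4$ and put $\gamma=1/\tau$. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible points with $xs\ge\gamma\mu_ge$. The predictor and corrector directions solve

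$$A\Delta x^a=0,\quad A^T\Delta y^a+\Delta s^a=0,\quad s\Delta x^a+x\Delta s^a=-xs,\tag{1.1}$$

$$A\Delta x=0,\quad A^T\Delta y+\Delta s=0,\quad s\Delta x+x\Delta s=\mu e-xs-\Delta x^a\Delta s^a.\tag{1.2}$$

A step $\alpha$ along (1.2) changes $\mu_g$ to $\mu_g-\alpha(\mu_g-\mu)$. We write $\alpha_a$ for the largest feasible step in $[0,1]$ along (1.1).

**Algorithm 1**

> **Input:** $\tau>4$, $\epsilon>0$, $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$, and a rule for $\mu$.
>
> **While** $x^Ts\ge\epsilon$
>
> *Predictor step.* Solve (1.1).
>
> *Corrector step.* Choose $\mu$ by the rule and solve (1.2). Move along the solution by the maximum step $\alpha_c$ allowed by $\mathcal N_\infty^-(\gamma)$.
>
> **End**

We call a rule *admissible* if there is a constant $\alpha_*>0$ such that, whenever $\alpha_a<\alpha_*$, it takes $\mu=\Psi(x,s,\Delta x^a,\Delta s^a)$. Here, for each $n$, $\Psi$ is a continuous function on $R^{2n}_{++}\times R^{2n}$ with

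$$\gamma\mu_g/2\le\Psi\le\mu_g .$$

The rule of [10] takes the smaller root $\mu_t$ of $\mu_g/\mu+\log(\mu/\mu_h)=\tau$. If $\mu_h\ge\gamma\mu_g$, as holds in the neighborhood, this root is simple and $\tau\le\mu_g/\mu_t\le2\tau$ [10, Lemmas 2.1 and 2.2]. Replacing $\mu_h$ by $\max\{\mu_h,\gamma\mu_g\}$ shows that the rule is admissible. Mehrotra's heuristic $\mu=(1-\alpha_a)^3\mu_g$ is admissible, with $\alpha_*=0.1$ and $\Psi=\max\{(1-\alpha_a)^3,1/2\}\mu_g$. So is any safeguard that, in the manner of [11], answers a short predictor step with $\mu=\sigma\mu_g$ for a fixed $\sigma\in[\gamma/2,1]$.

The idea of the proof is as follows. A coordinate on the boundary of the neighborhood forces a step close to $n^{-2}$ if its corrector direction has size close to $n$ while its predictor direction is small. We can maintain this situation for nearly $n$ iterations. To repeat it nearly $n$ times, we route a large predictor component through a tree of switches, which are operated by the term $\Delta x^a\Delta s^a$ itself. Brouwer's theorem reconciles the timing of the switches with the steps of the algorithm. The description by inputs and outputs is borrowed from the theory of lossless networks [5].

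## 2. Construction of hard problems

Let $n=2N$. We build a system of $N$ coordinates $(x_i,s_i)$ from blocks and junctions joined by wires. A wire carries two numbers in each iteration: $\lambda$ for the predictor and $\xi$ for the corrector. We write $(\lambda,\xi)$ for the input of a block and $(\lambda',\xi')$ for its output.

A *junction* has no coordinates. It maps its inputs to its outputs by a fixed orthogonal matrix. A *filler* is a coordinate without wires, for which $s=1$, $\Delta s^a=\Delta s=0$, $\Delta x^a=-x$ and $\Delta x=\mu-x$.

A *single block* has one coordinate. Put $u=(s-x)/2$ and $z=(s+x)/2$. The input is $\Delta u$ and the output is $\Delta z$. The last equations of (1.1) and (1.2) become

$$\lambda'=\frac{2u\lambda-xs}{2z},\qquad \xi'=\frac{2u\xi+\mu-xs+\lambda^2-\lambda'^2}{2z}.\tag{2.1}$$

A *pair block* of fixed weight $w\ge1$ has two coordinates

$$s_\pm=\sqrt w\,(1\pm v),\qquad x_\pm=\sqrt w\,(g\mp d),$$

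and moves only through $g,v,d$. Its input is $\sqrt{w/2}\,(\Delta v+\Delta d)$ and its output is $\sqrt{w/2}\,(\Delta v-\Delta d)$. With $h_\pm=x_\pm/s_\pm$ and $V=\Delta v^a$, the Newton equations read

$$\Delta g^a\mp\Delta d^a\pm h_\pm V=-(g\mp d),$$

$$\Delta g\mp\Delta d\pm h_\pm\Delta v=\frac{\mu/w+h_\pm V^2}{1\pm v}-(g\mp d)\pm h_\pm V .$$

Put $h=(h_++h_-)/2$, $E=\Delta d-h\Delta v$ and $(\ell,\chi)=\sqrt{2/w}\,(\lambda,\xi)$, and scale the output in the same way. Then

$$\begin{aligned}V&=\frac{\ell+d}{1+h},&\ell'&=\frac{(1-h)\ell+2d}{1+h},\\ \Delta v&=\frac{\chi-E}{1+h},&\chi'&=\frac{(1-h)\chi-2E}{1+h}.\end{aligned}\tag{2.2}$$

Suppose that $g$ is bounded, $0\le\mu\le1$ and $\zeta:=|v|+|d|\le1/2$. The sum and difference of the corrector equations give

$$\begin{aligned}h&=g+O(\zeta^2),\\ E&=-hV+(d+2gv)V^2+O(\zeta+\zeta^2V^2),\\ \Delta g&=gV^2+O(1+\zeta^2V^2+\zeta|\Delta v|).\end{aligned}\tag{2.3}$$

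A network is *closed* if its wires match the outputs bijectively with the inputs. The standard self-dual doubling turns such a network into a linear optimization problem.

**Lemma 2.1.** *For a closed network on $N$ coordinates and any $(x^0,s^0)>0$, there is a problem (P) with $2N$ variables for which the primal vector $(x^0,s^0)$ and the dual slack $(s^0,x^0)$ are feasible. At every strictly feasible point of this doubled form, directions satisfying all the equations of the network give, after doubling, the solutions of (1.1) and (1.2).*

*Proof.* In each block, $\sum\Delta x_i\Delta s_i$ is the squared output minus the squared input. Junctions preserve sums of squares. Hence $\Delta x^T\Delta s=0$ on the linear space of directions compatible with the wiring. On this space, $\Delta s-\Delta x\mapsto\Delta s+\Delta x$ is a well-defined isometry.

Extend it to an orthogonal map of $R^N$. This defines an $N$-dimensional space $\mathcal L$ that contains the compatible directions and on which $\Delta x^T\Delta s=0$. By polarization, $\mathcal L^\perp=\{(\Delta s,\Delta x):(\Delta x,\Delta s)\in\mathcal L\}$. Take $A$ of full row rank with kernel $\mathcal L$, and put $b=A(x^0,s^0)$ and $c=(s^0,x^0)$. The doubled directions satisfy (1.1) and (1.2), whose solutions are unique. □

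**Parameters.** Fix $0<\delta\le1/20$ and put $K=\lceil1/\delta\rceil$. Let $C\ge1$ be the absolute constant of Lemma 2.2 below. Fix an integer $q$ with $q^\delta\ge3C+3$, and put

$$\theta=\frac1{200(C+3)(2q)^K},\quad \rho=N^{-\delta},\quad P_0=\sqrt{\rho N},\quad T_j=\rho^6q^{-j},\quad F_j=2(3C+3)^j .$$

From now on $N$ is large, and implied constants depend only on $\delta$ and $\tau$. Let $H$ be the largest integer with $T_H\ge\rho^{-4}/N$, and write $T=T_H$. Then

$$T=\Theta(\rho^{-4}/N)=O(\rho^{16}),\qquad q^H\le\rho^{10}N,\qquad 3^H\le F_H\le1/\rho.\tag{2.4}$$

Consider a $q$-ary tree of depth $H$. A node of depth $j$ has a center $\bar t$, a *core* $[\bar t-T_j,\bar t+T_j]$, a *plateau* $[\bar t-2T_j,\bar t+2T_j]$, and an *envelope*

$$f(t)=\max\Big\{\min\big\{1,(5T_j/|t-\bar t|)^K\big\},\ T_j/T_0\Big\}.$$

The root has center $0$. The children of a node have centers $\bar t_i=\bar t-T_j+(2i-1)T_{j+1}$, $1\le i\le q$. Their cores tile the core of the parent, and their envelopes satisfy $f\le(2q)^Kf_i$.

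**Controls.** We first build an acyclic network. Its unconnected inputs are called *idle*, and its unconnected outputs are called *waste*. Put $\bar\alpha=\sqrt\rho\,T$ and $k_1=\lceil2T_0N^3\rceil$. For $0\le k<k_1$ we treat the following as free *controls*:

- a number $\beta_k\in[N^{-3},\bar\alpha]$;
- a barrier parameter $\mu_k\in[2\gamma/5,1]$;
- the two values on each idle input, in $[-N^{-3},N^{-3}]$;
- a number $D_{k+1}\in[0,\rho]$ for each leaf, where we set $D_0=0$.

Starting from $t_0=0$ and $m_0=1$, define

$$t_{k+1}=\min\{t_k+\beta_k,2T_0\},\qquad\alpha_k=t_{k+1}-t_k,\qquad m_{k+1}=m_k-\alpha_k(m_k-\mu_k).$$

Thus $t_{k_1}=2T_0$ and $1-2T_0\le m_k\le1$. Extend the grid to negative indices by a fixed subdivision of $[-2T_0,0]$ with steps at most $\bar\alpha$. There we set $\mu_k$ and the idle values to zero. These auxiliary steps only serve to define the state at time $0$.

Unless stated otherwise, each block and filler moves by $\alpha_k$ times its corrector direction at step $k$. An envelope of depth $j$ has integral at most $24T_j$ over $[-2T_0,2T_0]$, and changes by a factor $1+o(1)$ during a step. Hence

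$$\sum_k\alpha_kf(t_k)\le25T_j.\tag{2.5}$$

All estimates in this section are uniform in the controls. In estimates at step $k$, functions of time are evaluated at $t_k$.

The next lemma shows that a pair block can reverse the sign of a signal at a prescribed time. We call such a block a *switch*.

**Lemma 2.2.** *There is an absolute constant $C\ge1$ such that, for any fixed $q,K,\theta$, a sufficiently large constant $\Lambda$ has the following property. Take a node of depth $j<H$ whose plateau contains $[t^*-T_{j+1},t^*+T_{j+1}]$. Let $1\le F\le1/\rho$ and $\rho P_0\le P\le P_0$. Suppose that a pair block of weight $w=2P^2T_{j+1}/\Lambda$ receives an input with*

$$|\lambda_k|\le Pf,\quad|\xi_k|\le qFPf\quad\text{for all }k,$$

$$\lambda_k\ge P/4,\quad|\xi_k|\le FP\quad\text{if }|t_k-t^*|\le T_{j+1}.$$

*Then there are a state at time $-2T_0$ and a Lipschitz function $a:[-2T_0,2T_0]\to(-1,1)$, both depending continuously on the grid, the input and $P$, such that:*

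1. *the coordinates stay positive, with products $\Theta(w)$;*
2. *$\lambda'_k=a\lambda_k+O(\sqrt\rho\,Pf)$ for all $k$;*
3. *$|\xi'_k-a\xi_k|\le CFP$ if $|t_k-t^*|\le T_{j+1}/2$, and $|\xi'_k-a\xi_k|\le\theta FPf$ otherwise;*
4. *for $|t-t^*|>T_{j+1}/2$ we have $|a(t)-\operatorname{sgn}(t^*-t)|\le\theta$ and, almost everywhere, $|da/dt|\le\theta/T_{j+1}$.*

*Proof.* By (2.4), $w=\Omega(1/\rho)$. Put $\kappa=\Lambda/T_{j+1}$ and rescale by

$$\sigma=\kappa(t-t^*),\qquad\hat\lambda=\frac\lambda P,\qquad\hat\xi=\frac\xi{FP},\qquad(\hat v,\hat d)=\frac{\sqrt\kappa}F(v,d).$$

Regard $\hat\lambda,\hat\xi,f$ as step functions on the grid, and let a dot denote $d/d\sigma$. We first study the leading terms of (2.2) and (2.3):

$$\dot g=g\hat V^2,\qquad\dot{\hat v}+\dot{\hat d}=\hat\xi,\qquad\dot{\hat d}-g\dot{\hat v}=\hat E,\tag{2.6}$$

where

$$\hat V=\frac{\hat\lambda}{1+g},\qquad\hat E=-\frac{g\hat V}F+(\hat d+2g\hat v)\hat V^2 .$$

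We solve (2.6) in both directions from $g=1$, $\hat v=\hat d=0$ at $\sigma=0$. The first equation gives

$$G:=\Big|\int_1^g\frac{(1+r)^2}r\,dr\Big|=\Big|\int_0^\sigma\hat\lambda^2\Big| .$$

By (2.5), $\int f\,d\sigma\le25q\Lambda$. So $g$ stays in a compact subset of $(0,\infty)$ independent of $N$. The other equations are linear in $(\hat v,\hat d)$ with coefficients and forcing $O(f)$, so their solution is also bounded independently of $N$.

We need bounds independent of $\Lambda$ as well. If $|\sigma|\le\Lambda/2$, then $G\ge|\sigma|/16$. Otherwise $G\ge\Lambda/32$. Therefore

$$\Big|\int_0^\sigma(|\hat\lambda|+|\hat\xi|)\Big|\le BG,$$

with $B=32$ in the first case and $B=800q(q+1)$ in the second.

Put $Y=\hat v+\hat d$ and $\phi=\hat d/g-\hat v$. Then $|Y|\le BG$ and $\hat v=(Y-g\phi)/(1+g)$. From (2.6) we get $\dot\phi=-\hat V/F+2\hat v\hat V^2$, and hence

$$\frac d{d\sigma}\big[(1+g)^2\phi\big]=-\frac{(1+g)\hat\lambda}F+2(1+g)Y\frac{\dot g}g .$$

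Integrate from $0$, using that $g$ is monotone. For $g\le1$ this gives $|\phi|\le BG(2+4|\log g|)$, where $G\le4|\log g|$. For $g\ge1$ it gives $(1+g)^2|\phi|\le6BGg$, where $G\le2g^2$. So, up to an absolute factor, $|\phi|+|\hat v|$ is at most $B(1+\log^2g)$ for $g\le1$ and at most $Bg$ for $g\ge1$.

Since $\hat d+2g\hat v=g(\phi+3\hat v)$, we obtain

$$\frac{2|\hat E|}{1+g}\le\frac{2gf}{(1+g)^2}\Big(1+\frac{|\phi+3\hat v|}{1+g}\Big)\le C_0Bf\min\{g,1/g\}^{1/2},\tag{2.7}$$

with $C_0$ absolute. Set $C=32C_0+1$ and $a=(1-g)/(1+g)$.

For $|\sigma|>\Lambda/2$, the bound $G\ge\Lambda/32$ shows that $\min\{g,1/g\}\to0$ uniformly as $\Lambda\to\infty$. In this range also

$$T_{j+1}\Big|\frac{da}{dt}\Big|\le\frac{2\Lambda g}{(1+g)^4}\le\frac{64Gg}{(1+g)^4}\to0 .$$

Fix $\Lambda\ge1$ so large that assertion 4 holds and the right side of (2.7) is at most $\theta f/2$ in this range.

Now start the block at the value of this solution at time $-2T_0$. We have $1/\kappa\le T_0f$ and $F^2T_0\le\rho^4$. Thus, while $(g,\hat v,\hat d)$ remains in a fixed compact neighborhood of the solution, $\zeta=O(F/\sqrt\kappa)=O(\rho^2)$. Substitution in (2.2) and (2.3) gives

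$$\frac V{\sqrt\kappa}=\hat V+O(\rho^2f),\qquad\frac E{F\sqrt\kappa}=\hat E+O(\rho^2f),\qquad\frac{\Delta g}\kappa=g\hat V^2+O(\rho^2f).$$

So the block follows Euler's scheme for (2.6), with steps $\kappa\alpha_k\le\Lambda\sqrt\rho$ and an error $O(\rho^2f)$ in the vector field. The field and its Lipschitz constant are $O(f)$, and $\sum\kappa\alpha_kf(t_k)\le25q\Lambda$. By the discrete Gronwall inequality, the scaled state stays within $O(\sqrt\rho)$ of the solution. In particular it never leaves the compact neighborhood. Assertions 1–3 now follow from (2.2) and (2.7). □

We say that a signal is *adapted* to a node of depth $j$, with *amplitude* $P$, if the following hold.

(a) $|\lambda_k|\le2Pf$ and $|\xi_k|\le F_jPf$ for all $k$.

(b) On the plateau, $\lambda_k>0$ and $|\log(\lambda_k/p(t_k))|\le(j+1)\rho^{1/4}$, where $p$ is a positive function with $p(\bar t)=P$ whose logarithm has Lipschitz constant at most $1/(100T_j)$.

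Since $H=O(\log N)$, condition (b) gives $0.97P\le\lambda_k\le1.03P$ on the plateau.

**Lemma 2.3.** *One single block, together with $O(1)$ junctions and switches per node, supplies every node of depth $j$ with an adapted signal of amplitude $P\in[3^{-j}P_0,P_0]$. The waste outputs at a node satisfy $\lambda_k=O(P_0f)$ and $\xi_k=O(P_0f/\rho)$.*

*Proof.* For the root, take a single block with idle input, and with $u=0$, $z=2P_0$ at time $-2T_0$. By (2.1), $\lambda'=-z/2+O(1)$ and $\xi'=-5z/8+O(1)$. Hence $z=2P_0(1+O(T_0))$ throughout. The negated output is adapted to the root, with $p\equiv P_0$.

Suppose that a node of depth $j<H$ has an adapted signal, and write $F=F_j$. Define a *gate* as follows. From a signal $b$ and an idle input $o$, form $b_1=(b+o)/\sqrt2$ and $b_2=(b-o)/\sqrt2$. Pass $b_2$ through a switch to get $b_2'$. Then form the main output $(b_1+b_2')/\sqrt2$ and the side output $(b_1-b_2')/\sqrt2$. Up to the idle value and the errors in Lemma 2.2, these outputs are

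$$\frac{1+a}2\,b\qquad\text{and}\qquad\frac{1-a}2\,b .$$

Idle values are $O(\sqrt\rho\,Pf)$, because $f\ge1/N$.

Using three idle inputs, split the signal into four lines, each with factor $1/2$. Take gates $i=1,\dots,q+4$ with switching times $t_i^*=\bar t_i-4T_{j+1}$, where $\bar t_i$ is given by the same formula for $i>q$. Each line passes through the gates of one residue class modulo $4$, in decreasing order of $i$, along their main outputs. For $i\le q$, the side output of gate $i$ goes to child $i$.

The intervals $|t-t_i^*|\le T_{j+1}$ lie in the plateau, and those of one line are disjoint. We verify the hypotheses of Lemma 2.2 by induction along a line. A line has at most $q$ gates, all factors $(1\pm a)/2$ lie in $[0,1]$, and at any time at most one gate has the larger error in assertion 3. So the main and side outputs satisfy

$$|\lambda_k|\le(1+o(1))Pf,\qquad|\xi_k|\le\big(\tfrac12+C+q\theta+o(1)\big)FPf\le(C+1)FPf.\tag{2.8}$$

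When $|t_k-t_i^*|\le T_{j+1}$, all gates preceding gate $i$ have $a\ge1-\theta$ and the smaller error. The input of gate $i$ then has $\lambda_k\ge0.48P$ and $|\xi_k|\le FP$. After division by $\sqrt2$, these bounds and (2.8) give the hypotheses for switch $i$. Also, (2.8) gives the claim about waste outputs.

Child $i$ receives the predictor value $\pi_i\lambda_k+O(\sqrt\rho\,Pf)$, where $\lambda_k$ is the value at the parent and

$$\pi_i=\frac{1-a_i}4\prod_{l>i,\ l\equiv i\ (\mathrm{mod}\ 4)}\frac{1+a_l}2 .$$

On the plateau of the child, assertion 4 gives $0.49\le\pi_i\le0.5$ and $|d\log\pi_i/dt|\le q\theta/T_{j+1}\le1/(200T_{j+1})$. So (b) holds with $p_i=\pi_ip$, and $P_i=p_i(\bar t_i)\in[P/3,P]$.

It remains to check (a). If $|t_k-\bar t_i|\le5T_{j+1}$, then $f_i=1$ and $t_k$ lies in the plateau of the parent. The two values received by the child have moduli at most $0.52P\le2P_i$ and $(C+1)FP\le F_{j+1}P_i$.

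Otherwise either $t_k<t_i^*-T_{j+1}$, so that $1-a_i\le\theta$, or $t_k>t_{i+4}^*+T_{j+1}$, so that $1+a_{i+4}\le\theta$. In both cases gates $i$ and $i+4$ have the smaller error. By (2.8), the two values have moduli at most $\theta Pf$ and $(C+3)\theta FPf$. Now (a) follows from $f\le(2q)^Kf_i$ and the choice of $\theta$. □

We next attach the coordinates that will limit the step size. *Mark* $\Omega(\rho T_0/T)$ leaves whose cores lie in $[0,T_0]$ and whose centers are at least $T/\rho$ apart. Define $\eta>0$ by $100\eta^2=\sqrt\gamma/2$.

At every leaf, rotate the signal with an idle input so as to multiply it by $\eta/(P\sqrt T)\le1$. The second output of the rotation is waste. The resulting signal satisfies

$$|\lambda_k|\le\frac{3\eta f}{\sqrt T},\qquad|\xi_k|\le\frac f{\rho\sqrt T},\qquad\text{and}\quad\lambda_k\ge\frac\eta{2\sqrt T}\ \text{ on the plateau}.\tag{2.9}$$

For $k\ge0$, feed it to a single block, the *generator*. Its initial state is $z_0=2$, with $u_0=0$ at a marked leaf and $u_0=\rho$ at an unmarked leaf.

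Feed the output $(\lambda',\xi')$ of the generator to another single block, the *probe*. The output $(\lambda'',\xi'')$ of the probe is waste. We define the half-difference $U$, the product $W$ and the half-sum $Z$ of the probe through the controls:

$$U_k=\sum_{0\le l<k}\alpha_l\xi'_l,\qquad W_k=\gamma m_k+D_k,\qquad Z_k=\sqrt{U_k^2+W_k}.$$

By (2.1), the right side of its corrector equation is

$$J_k=\mu_k-\frac54W_k+\frac{W_k}{Z_k^2}\Big(\lambda_k'+\frac{U_k}2\Big)^2 .$$

Put $R_k=J_k+\gamma(m_k-\mu_k)$ and $Q_k=(\xi_k')^2-(\xi_k'')^2$. After a step $\alpha$, the product of the probe exceeds $\gamma(m_k-\alpha(m_k-\mu_k))$ by

$$D_k(\alpha):=D_k+\alpha R_k-\alpha^2Q_k.\tag{2.10}$$

**Lemma 2.4.** *Each generator stays positive with product $\Theta(1)$, and this product is at least $3$. For each probe, with $\lambda_k$ as in (2.9):*

1. *$R_k=\Omega(1)$, $R_k=O(\rho^2/T)$ and $-O(R_k^2)\le Q_k\le O((1+\lambda_k^2)/T)$;*
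2. *$Q_k=\Theta(T^{-2})$ on the plateau;*
3. *at an unmarked leaf, $R_k=\Theta(1+\rho^2\lambda_k^2)$ and $\sum_{k\ge0}\alpha_kR_k=O(\rho^2)$;*
4. *at a marked leaf, $R_k=O(\rho^{-2})$ and $\sum_{k\ge0}\alpha_kR_k=O(\rho^6)$;*
5. *$\lambda''_k=O(\sqrt{f/T})$ and $\xi''_k=O(f/T)$.*

*Proof.* By (2.5) and (2.9), $u_k-u_0=O(\sqrt T/\rho)=o(\rho)$. While $3/2\le z\le3$, formula (2.1) gives

$$\lambda'=\frac{u\lambda}z+O(1),\qquad\xi'=\frac{1+o(1)}{2z}\lambda^2+O\Big(1+\frac f{\sqrt T}\Big).\tag{2.11}$$

Hence $\sum\alpha_k|\xi_k'|\le75\eta^2+o(1)\le\sqrt\gamma/2<1/4$. By induction, $|z_k-2|\le1/4$ and $|U_k|\le\sqrt\gamma/2$ for all $k$. This proves the claim about the generator. It also gives $W_k,Z_k=\Theta(1)$ and $|U_k|\le Z_k/2$.

Omitting the index, we have

$$R=(1-\gamma)\mu-\frac{\gamma m}4-\frac54D+\frac W{Z^2}\Big(\lambda'+\frac U2\Big)^2 .$$

The first three terms sum to at least $\gamma/20-o(1)$. Therefore

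$$R=\Theta(1+\lambda'^2)=\Theta(1+u^2\lambda^2),\qquad J=O(R).$$

Since $\xi''=(2U\xi'+J)/(2Z)$, we get $\xi'^2/2-O(R^2)\le Q\le\xi'^2$. Together with (2.9), (2.11) and $u=O(\rho)$, these estimates give assertions 1, 2 and 5.

At an unmarked leaf $u=(1+o(1))\rho$, so (2.5) gives assertion 3. At a marked leaf $u\lambda=O(f/\rho)$. Thus $R=O(1+f/\rho^2)$ and $\sum\alpha_kR_k=O(T_0+T/\rho^2)=O(\rho^6)$. □

To close the network, we must make the waste signals small enough to serve as idle values.

**Lemma 2.5.** *Pass a waste signal of a node of depth $j$ through $5K$ pair blocks in series, each of weight $NT_j$ and with $g=1$, $v=d=0$ at time $0$. These blocks stay positive with products $\Theta(NT_j)$, and both final output values have modulus at most $N^{-3}$ for all $k\ge0$.*

*Proof.* Put $r_k=f(t_k)/T_j$. Then $r_k\ge\rho^{-6}$ and $\sum\alpha_kr_k\le25$. By Lemmas 2.3 and 2.4, the scaled input of the first block satisfies

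$$|\ell_k|\le b\sqrt{r_k},\qquad|\chi_k|\le br_k,\qquad\text{with }b=O(\sqrt\rho).$$

Consider any of the blocks with such an input. While $|g-1|\le1/2$ and $\zeta\le50b$, formulas (2.2) and (2.3) give

$$V=O(b\sqrt r),\qquad E=O(b\sqrt r+b^3r)=O(\rho br),\qquad\Delta g=O(1+b^2r),$$

and $|\Delta v|+|\Delta d|\le|\chi|+2|E|\le2br$. Summation shows, by induction on $k$, that $\zeta\le50b$ and $g=1+O(\rho)$ throughout.

By (2.2), the output satisfies the same bounds as the input, with $b$ replaced by $O(\rho b)$. After $5K$ blocks, the unscaled values are $O(\rho^{5K}\sqrt{N/T_j})=O(N^{-4})$. □

Every block and junction has as many inputs as outputs. Hence there are as many waste outputs as idle inputs. We attach a chain from Lemma 2.5 to each waste output, and fix a bijection between the ends of these chains and the idle inputs.

**Corollary 2.6.** *The network can be completed by fillers to $N$ coordinates with $(x^0)^Ts^0=N$. For $k\ge0$ all coordinates are positive, and all products except those of the probes are at least $1/2$. All states and wire values depend continuously on the controls.*

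*Proof.* The blocks use $O(q^H)=o(N)$ coordinates. Their initial products sum to

$$O\Big(P_0^2+\sum_{j=0}^Hq^jNT_j\Big)=O(\rho N+HNT_0)=o(N).$$

So the fillers can be given a common initial product $1+o(1)$, which then changes by $O(T_0)$. The other bounds were proved above. Continuity follows along the acyclic network, since each definition is a continuous formula or an application of Lemma 2.2. In that lemma, the step functions in (2.6) depend continuously on the grid and the input in the $L^1$ norm. □

## 3. Step sizes and iteration complexity

Fix an admissible rule. We now choose the controls so that the network reproduces a run of Algorithm 1.

**Lemma 3.1.** *There are controls and a problem (P) with $n=2N$ variables such that, as long as $0\le t_k\le T_0$, the doubled states are the iterates of Algorithm 1, with $\mu_g=m_k$ and $\alpha_c=\alpha_k=O(\rho T)$. Each of these steps satisfies $D_k(\alpha_k)=0$ for some probe. Every probe satisfies*

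$$D_{k+1}=D_k(\alpha_k),\qquad D_k=O\Big(\sum_{l\ge0}\alpha_lR_l\Big).\tag{3.1}$$

*Proof.* Given the controls, define new controls as follows.

- The new $\beta_k$ is the largest $\alpha\le\bar\alpha$ with $D_k(\alpha)\ge0$ for all probes.
- The new $\mu_k$ is the value of $\Psi$ at the doubled state and predictor direction, projected onto $[2\gamma/5,1]$.
- The new idle values are the outputs of the corresponding chains.
- The new $D_{k+1}$ is $D_k(\alpha_k)$, projected onto $[0,\rho]$.

With $Q^+=\max\{Q,0\}$, the reciprocal of the new $\beta_k$ is

$$\max\Big\{\frac1{\bar\alpha},\ \max_{\rm probes}\frac{2Q_k^+}{R_k+\sqrt{R_k^2+4D_kQ_k^+}}\Big\}.$$

By Lemma 2.4, this expression is continuous and is $O(T^{-2})$, hence at most $N^3$. By Lemma 2.5 and Corollary 2.6, we have a continuous map of the box of controls into itself. Take a fixed point, which exists by Brouwer's theorem.

Since $\alpha_k\le\beta_k$, we have $D_k(\alpha)\ge0$ on $[0,\alpha_k]$. Also $\alpha_kR_k=o(1)$ and $Q_k\ge-O(R_k^2)$, so $D_k(\alpha_k)\le D_k+O(\alpha_kR_k)$. These increments sum to $O(\rho^2)<\rho$. Thus the projection onto $[0,\rho]$ is never active, and (3.1) holds.

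It follows that each probe also moves by $\alpha_k$ times its corrector direction. Indeed, that step gives the half-difference $U_{k+1}$, the product $W_{k+1}$ and the positive half-sum $Z_k+O(\sqrt\rho)$.

At the fixed point the idle values equal the outputs of the chains, so the equations of the closed network hold. Its weights and junctions do not depend on $k$. Lemma 2.1 therefore gives one problem for which all the doubled directions with $k\ge0$ solve (1.1) and (1.2), with $\mu=\mu_k$.

The sequences $\mu_g$ and $m_k$ start at $1$ and obey the same recursion, so they agree. In particular $\Psi\in[\gamma m_k/2,m_k]\subset[2\gamma/5,1]$, and hence $\mu_k=\Psi$.

All the states lie in $\mathcal N_\infty^-(\gamma)$, and so do the segments joining consecutive states. For probes this follows from (2.10). The other products stay at least $1/2$, because the logarithm of a product of two positive affine functions is concave.

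Let $0\le t_k\le T_0$. Then $\alpha_k=\beta_k$, and $t_k$ lies in the core of some leaf. For its probe, Lemma 2.4 and (3.1) give

$$\Omega(T^{-2})\,\alpha_k^2\le D_k+\alpha_kR_k=O(\rho^2).$$

So $\alpha_k=O(\rho T)<\bar\alpha$. By the definition of $\beta_k$, some probe has $D_k(\alpha_k)=0$ and $D_k(\alpha)<0$ for all $\alpha>\alpha_k$. Hence $\alpha_k$ is exactly the maximum step.

Finally, the generator of that leaf has $x=\Theta(1)$ and $\Delta x^a=\lambda'-\lambda=-\Theta(T^{-1/2})$. Thus $\alpha_a=O(\sqrt T)<\alpha_*$ for large $N$, and the rule does select $\mu=\Psi$. □

**Theorem 3.2.** *In the run of Lemma 3.1, consider the iterations with $t_k$ in the core of a given marked leaf. All of them, except possibly the first, satisfy*

$$\alpha_c=O(T^2/\rho^2)=O(n^{-2+10\delta}).$$

*Proof.* For the probe of the given leaf, (3.1) and Lemma 2.4 give $\Omega(T^{-2})\,\alpha_k^2\le O(\rho^6)$. So $\alpha_k=O(\rho^3T)$ throughout the core.

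We claim that no other probe can limit such a short step. At an unmarked leaf, assertions 1 and 3 of Lemma 2.4 give $Q_k/R_k\le O(1/(\rho^2T))$. At any other marked leaf, the separation of the centers and (2.4) give

$$f(t_k)\le\max\{(6\rho)^K,T/T_0\}=O(\sqrt T).$$

There $\lambda_k=O(1)$, and so $Q_k/R_k\le O(1/T)$. In both cases $\alpha_kQ_k<R_k$, which implies $D_k(\alpha_k)>0$.

Hence the probe of the given leaf limits every step in its core, and has $D_{k+1}=0$ after each of them. From the second step on, (2.10) gives $\alpha_k=R_k/Q_k=O(T^2/\rho^2)$. □

**Theorem 3.3.** *Fix $\tau>4$, $\nu>0$ and an admissible rule. For every sufficiently large even $n$, there are a problem (P) with $n$ variables and real data, and a point $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$, for which Algorithm 1 performs at least*

$$n^{2-\nu}$$

*iterations whenever $\epsilon\le(x^0)^Ts^0/2$. In particular, with $\mu=\mu_t$ the worst-case number of iterations needed to halve the gap is $n^{2-o(1)}$ along even $n$. The exponent $2$ in [10, Theorem 2.8] cannot be replaced by any smaller number.*

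*Proof.* Choose $\delta\le1/20$ with $17\delta<\nu$, and take the run of Lemma 3.1. While $t_k\le T_0$, the gap is at least $(1-2T_0)(x^0)^Ts^0$, so the algorithm does not stop.

The core of a marked leaf has length $2T$. The step entering it and the first step within it have length $O(\rho T)$. By Theorem 3.2, the core therefore contains $\Omega(\rho^2/T)$ iterates. There are $\Omega(\rho T_0/T)$ disjoint marked cores. By (2.4), the number of iterations is

$$\Omega(\rho^3T_0/T^2)=\Omega(\rho^{17}N^2)=\Omega(n^{2-17\delta}).$$

For $\mu=\mu_t$, the upper bound $O(n^2\log((x^0)^Ts^0/\epsilon))$ holds from every point of the neighborhood [10, Theorem 2.8]. This gives the remaining assertions. □

Thus no admissible rule lowers the exponent for system (1.2). For comparison, we record what a change of two scalars achieves. Weighted correctors appear in [3, 4, 11, 13], and the exponent $3/4$ is known for second order methods [6]. The bound below improves the $O(nL)$ bound of the damped variants in [10, 11], but not the $O(\sqrt nL)$ bound for the direction of [7].

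**Proposition 3.4.** *Replace the last equation of (1.2) by*

$$s\Delta x+x\Delta s=\sigma\mu_ge-xs-\omega\Delta x^a\Delta s^a,\qquad\sigma=\tfrac12n^{-1/4},\quad\omega=n^{-3/4}.$$

*Then Algorithm 1 stops after $O\big(\tau n^{3/4}\log((x^0)^Ts^0/\epsilon)\big)$ iterations.*

*Proof.* Normalize so that $\mu_g=1$. Multiply primal directions by $\sqrt{s/x}$ and dual directions by $\sqrt{x/s}$. Write the scaled predictor as $(p,q)$ and the scaled corrector as $(p+\tilde p,q+\tilde q)$.

Put $w=pq$. Since $p+q=-\sqrt{xs}$ and $p^Tq=0$, we have $e^Tw=0$, $w\le xs/4$ and $\|w\|\le n/2$. Therefore

$$\|\tilde p\|^2+\|\tilde q\|^2=\Big\|\frac{\sigma e-\omega w}{\sqrt{xs}}\Big\|^2\le\tau\Big(\sigma^2n+\frac{\omega^2n^2}4\Big)=\frac{\tau\sqrt n}2 .$$

Moreover,

$$\Delta x_i\Delta s_i\ge w_i-\frac{p_i^2+q_i^2}2-\tilde p_i^2-\tilde q_i^2\ge2w_i-\frac{x_is_i}2-\frac{\tau\sqrt n}2 .$$

For $0\le\alpha\le\omega/2$, the bound $w_i\le x_is_i/4$ now gives

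$$x_i(\alpha)s_i(\alpha)\ge\Big(1-\alpha-\frac{\alpha\omega}4\Big)\gamma+\alpha\sigma-\frac{\alpha^2\tau\sqrt n}2 .$$

Since $(1-\gamma)\sigma-\gamma\omega/4\ge n^{-1/4}/4$, the right side is at least $\gamma(1-\alpha+\alpha\sigma)$ for all $\alpha\le n^{-3/4}/(2\tau)$. So $\alpha_c\ge n^{-3/4}/(2\tau)$, and each iteration multiplies the gap by at most $1-n^{-3/4}/(4\tau)$. □

## 4. Concluding remarks

We have shown that the exponent $2$ in the iteration bound of [10] is exact, and that the lower bound holds for every admissible barrier parameter rule. Among Mehrotra-type algorithms with maximum steps in $\mathcal N_\infty^-(\gamma)$, the advantage of a damped corrector over the full one is therefore real in the worst case.

The hard problems depend on the rule and come from a fixed point theorem. Their starting points lie in the neighborhood but not on the central path. Their dimensions are very large, so the result says nothing about typical performance. We have not determined whether the factor $n^{o(1)}$ can be removed, or whether the nearly quadratic cost can recur over many successive halvings of the gap.
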